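\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Tree-Structured Abstractions of Generic Smooth Systems with Finitely Many Controls\\ Obey a Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite abstraction of a control system can be assembled from small modules, but the assembled transition relation still has to be stored. This paper determines how its size grows when the dimension is fixed and a uniform, binary encoded grid with $M$ cells is refined. For every discrete time system on a cube with finitely many control values and a Lipschitz Jacobian, a cascade of modules yields a nonblocking abstraction that errs by an arbitrarily small fixed fraction of a cell. Its binary decision diagram has $O(M^{2/3})$ nodes and is built without traversing the grid. For almost every smooth system, in the sense of a random analytic perturbation, no such abstraction is smaller than $M^{2/3-o(1)}$. This holds for all latent variables, all variable orders, and all tree-shaped networks of tables. Bounded fan-in alone does not help: for each $\gamma>0$ there are polynomial systems of every dimension that need size $M^{2/3-\gamma}$, although the number of states read by each update depends only on $\gamma$.
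\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ymbolic} controller synthesis replaces a continuous system by a finite one and solves a game on the latter. Tools such as \texttt{PESSOA} \cite{pessoa} and \texttt{SCOTS} \cite{scots} visit every cell of a grid, overapproximate its image, and store the transitions in an ordered binary decision diagram (BDD) \cite{bryant86}. With $N$ cells on each of $n$ axes, this takes $N^n$ steps per control value.

Kim and Arcak \cite{ka} proposed to abstract small modules separately, compose them, and hide the latent variables that connect them. They proved that the outcome is a valid abstraction. Their benchmark also shows where the cost goes: abstracting the modules takes under two seconds, and composing them takes about six minutes. Two questions follow.
\begin{enumerate}
\item \textbf{What can decomposition always achieve?} A system may have no visible structure, but latent variables can be invented freely.
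\item \textbf{What can no decomposition achieve?} An answer has to cover all latent variables, all orders of composition, and all orders of the bits.
\end{enumerate}
For generic smooth systems with finitely many control values, and for composites stored as BDDs or trees of tables, we show that both answers are given by one exponent. The best decomposition removes exactly one third of the dimensions.

\subsection{Contributions}

All results concern nonblocking abstractions that err by a bounded number of cells, on uniform binary encoded grids, as $N\to\infty$ with the system fixed.
\begin{itemize}
\item \textbf{Construction.} Every system on a cube with a Lipschitz Jacobian has such an abstraction with $O(N^{2n/3})$ BDD nodes per control value. It is computed in as many steps (Theorem~\ref{thm:upper}).
\item \textbf{Optimality.} After an arbitrarily small random analytic perturbation, a smooth system with finitely many control values almost surely needs size $N^{2n/3-o(1)}$. The bound covers every BDD and every tree-shaped network of tables (Theorems~\ref{thm:law} and~\ref{thm:lower}).
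\item \textbf{Limits of sparsity.} For each $\gamma\in(0,1)$ there is a $\Delta$ such that, in every dimension, some parallel composition of polynomial modules with at most $\Delta$ inputs each needs size $N^{(2/3-\gamma)n}$ in these representations (Theorem~\ref{thm:sparse}).
\end{itemize}

Section~\ref{sec:notation} defines abstractions and their representations. Section~\ref{sec:upper} gives the construction and Section~\ref{sec:lower} states the main result. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:example} contains an example. Proofs are in the appendices.

\subsection{Illustration of the Two-Thirds Law}

Divide the grid into blocks with $q\ll\sqrt N$ cells per side. There are $(N/q)^n$ blocks, and on each one the dynamics is affine up to a small fraction of a cell. The transitions from a block to a nearby block of next states are thus described by a Jacobian, needed to precision about $1/q$, and a relative offset, needed to about one cell.

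The offset takes $O(q^n)$ values. The Jacobian has $n^2$ entries, but it is a Lipschitz function of $n$ coordinates, so it also takes $O(q^n)$ values. We make these two quantities latent variables. A coarse module with $O((N/q)^n)$ rows then selects one of $O(q^{2n})$ local models, and the two counts balance at $q=N^{1/3}$.

One might hope to do better with higher order Taylor models, other orders of the bits, or latent variables that are guessed first and checked later. The lower bound shows that, generically, none of these improves the exponent.

\section{Abstractions, Representations, and Notation}\label{sec:notation}

We write $|\cdot|$ and $\dist$ for the maximum norm and its distance, $\|\cdot\|$ for the Euclidean norm, and $a_+:=\max(a,0)$.

\subsection{Abstractions on a Grid}

Consider a map $F:[0,1]^d\to[0,1)^n$ and a grid with $N=2^b$ cells per axis. A point $\xi$ of the half-open cube is quantized to $\floor{N\xi}$. Abstract inputs and outputs are integer vectors $x\in\{0,\dots,N-1\}^d$ and $y\in\{0,\dots,N-1\}^n$. In grid units the map is
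\[
f(x):=N\,F(x/N).
\]
Each coordinate is written in binary, and the bit of weight $2^t$ has \emph{level} $t$.

\begin{definition}[Abstraction with Slack]\label{def:abs}
A predicate $\hat F(x,y)$ is an abstraction of $F$ with slack $\sigma$ if, for all $x$ and $y$,
\begin{gather}
\hat F(x,\floor{f(x+w)})\quad\text{for all } w\in[0,1)^d, \label{eq:sound}\\
\hat F(x,y)\Rightarrow \dist\big(y+[0,1]^n,\,f(x+[0,1]^d)\big)\le\sigma. \label{eq:slack}
\end{gather}
\end{definition}

A control system $\xi'=F(\xi,u)$ with a finite control set is a finite family of such maps with $d=n$. A predicate $\hat F(x,u,y)$ abstracts it if Definition~\ref{def:abs} holds for each $u$. Condition \eqref{eq:sound} says that $\hat F$ never blocks and that the quantizer is a feedback refinement relation \cite{frr}. Condition \eqref{eq:slack} limits spurious transitions. Without it, the predicate ``true'' would qualify.

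The lower bounds need only a weaker property.

\begin{definition}[Accuracy]
A predicate is $K$-accurate for $F$ on a set $\Omega$ of inputs if each $x\in\Omega$ is related to at least one $y$, and every such $y$ satisfies $|y-f(x)|\le K$. We omit $\Omega$ when it is the whole grid.
\end{definition}

If $F$ has Lipschitz constant $\Lambda$, an abstraction with slack $\sigma$ is $(\sigma+1+\Lambda)$-accurate. The method of \cite{ka} also gives a bounded $K$ when it is applied to a fixed diagram of Lipschitz modules, each abstracted with bounded slack on grids at least as fine as the state grid.

\subsection{Tree Networks}

\begin{definition}[Tree Network]
A tree network is a finite tree with the following data. Each edge carries its own latent variable, with an arbitrary finite domain. Each bit of $x,u,y$ is assigned to exactly one vertex. Each vertex has a table whose rows are the allowed joint values of its bits and of the variables on its edges. The network represents the conjunction of all tables, with the latent variables existentially quantified. Its size is the total number of rows.
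\end{definition}

This is composition followed by hiding, with no distinction between inputs and outputs. The tree shape is what allows questions such as ``does this input block?'' to be answered by one pass over the tables.

\begin{example}[BDDs with Latent Variables]\label{ex:bdd}
Take a BDD with $W$ nodes over the bits of $x,u,y$ and any number of latent bits, in any order. Form a path with one vertex per bit, whose edges carry BDD nodes. A row lists the current node, the value of the bit, and the next node. A node that does not test the bit is passed on unchanged. The path starts at the root and must end at ``true''. Deleting the columns of the latent bits hides them. Every table has at most $2W$ rows.
\end{example}

Let $\cost_b(F,K)$ be the least $W$ such that some $K$-accurate predicate for $F$ has a tree network with at most $W$ rows in each table. It is $\infty$ if no $K$-accurate predicate exists. By Example~\ref{ex:bdd}, a BDD for such a predicate has at least $\cost_b(F,K)/2$ nodes, whether or not its latent variables have been hidden yet. Fixing a control value only deletes rows and columns, so a lower bound for one value applies to the whole control system.

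\section{Constructing Abstractions Without\\ Traversing the Grid}\label{sec:upper}

\subsection{A Cascade of Modules}

Assume that the Jacobian $DF$ is Lipschitz, and fix $\sigma>0$. Let $\tau\le\min(1,\sigma/(20d))$ be a power of two. For $0\le s\le r$ define
\[
r:=\Big\lfloor\frac{db}{2d+n}\Big\rfloor,\quad
\tau_s:=\tau\,2^{-\floor{(r-s)/2}},\quad \mu_s:=2^{-s}\tau_s .
\]
Let $x^{(s)}\in\{0,1\}^d$ collect the bits of level $s$, and let $x^{\ge s}:=\sum_{t\ge s}2^tx^{(t)}$. We use the same notation for $y$. Write $\floor{\cdot}_\mu$ for entrywise rounding down to a multiple of $\mu$.

The first module linearizes on the coarse grid:
\[
z_r:=\floor{f(x^{\ge r})}_{\tau},\qquad J_r:=\floor{Df(x^{\ge r})}_{\mu_r}.
\]
For $s=r-1,\dots,0$, the next module reads one level of bits and discards the precision that is no longer needed:
\[
J_s:=\floor{J_{s+1}}_{\mu_s},\qquad z_s:=z_{s+1}+2^sJ_sx^{(s)}.
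\]
The last module outputs any $y$ such that
\begin{equation}\label{eq:out}
\dist\big(y+[0,1]^n,\;z_0+J_0[0,1]^d\big)\le\sigma/2 .
\end{equation}
Let $\hat F$ be the series composition of these modules, with all $z_s$ and $J_s$ hidden.

\subsection{Building the Decision Diagram}

We read the levels of $x$ and $y$ together, from the top down. After the levels $\ge s$ have been read we keep only a \emph{key}, which has a \emph{residual} $e_s$:
\[
\begin{array}{lll}
s>r: & \text{key } (x^{\ge s},y^{\ge s}), & e_s:=f(x^{\ge s})-y^{\ge s},\\[2pt]
s\le r: & \text{key } (J_s,e_s), & e_s:=z_s-y^{\ge s}.
\end{array}
\]
The key at level $s+1$ and the bits of level $s$ determine the key at level $s$. For $s<r$ this is because
\[
e_s=e_{s+1}+2^s\big(J_sx^{(s)}-y^{(s)}\big).
\]
The key at level $0$ determines whether \eqref{eq:out} holds. Algorithm~\ref{alg} generates the reachable keys and discards those with a large residual.

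\begin{algorithm}
\caption{Build the BDD of the Cascade}\label{alg}
\begin{algorithmic}[1]
\State $V_b:=\{(0,0)\}$
\For{$s:=b-1,\dots,0$}
\State $V_s:=\varnothing$
\ForAll{$v\in V_{s+1}$ and all values of $x^{(s)},y^{(s)}$}
\State Compute the next key $v'$ and its residual $e_s$
\If{$|e_s|\le(1+\Lambda+2\sigma)2^s$}
\State Add $v'$ to $V_s$ if it is new; link $v$ to $v'$
\Else
\State Link $v$ to ``false''
\EndIf
\EndFor
\EndFor
\State Replace each key in $V_0$ by the truth value of \eqref{eq:out}
\State Expand every other key into a tree of $d+n$ bit tests
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $F:[0,1]^d\to[0,1)^n$ have a Lipschitz Jacobian, let $\sigma>0$, and put
\[
\theta:=\frac{d(d+n)}{2d+n}.
\]
For all large $b$, Algorithm~\ref{alg} returns a BDD with $O(N^\theta)$ nodes for an abstraction of $F$ with slack $\sigma$. It uses $O(N^\theta)$ arithmetic operations, dictionary operations, and evaluations of $F$ and $DF$. The same abstraction has a tree network of size $O(N^\theta)$. The constants depend on $F$ and $\sigma$.
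\end{theorem}

For $d=n$ the exponent is $2n/3$. Gridded continuous controls are covered by taking $d>n$, and then $\theta<2d/3$.

\section{The Limits of Composition}\label{sec:lower}

No lower bound of this order can hold for every system. The identity map, for instance, has a BDD with $O(b)$ nodes. We show that such exceptions disappear under an arbitrarily small random perturbation.

\subsection{Main Result: Two Thirds Is the Exact Exponent}

\begin{theorem}[Two-Thirds Law]\label{thm:law}
Let $U$ be finite and nonempty, and let $F^0(\cdot,u):[0,1]^n\to(0,1)^n$ be $C^\infty$ for each $u\in U$. Put
\[
F(\xi,u):=F^0(\xi,u)+\omega\sum_{\alpha\in\mathbb N^n}a_{\alpha,u}\,\frac{\xi^\alpha}{\alpha!},
\]
where the $a_{\alpha,u}$ are independent and uniform on $[-1,1]^n$, and $\omega>0$ is small enough that $F$ always takes values in $(0,1)^n$. Almost surely, for every $\sigma>0$, the least size of an abstraction of $F$ with slack $\sigma$ is
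\[
N^{2n/3+o(1)}\qquad(b\to\infty).
\]
This is true for the minimum over BDDs, with any latent variables and any variable order, and for the minimum over tree networks.
\end{theorem}

The lower bound is a case of a statement about sparse systems and finite dimensional perturbations.

\begin{definition}[Pattern and Gap]
A pattern is a list of nonempty sets $I_1,\dots,I_n\subseteq\{1,\dots,n\}$. A map has this pattern if its $l$-th component depends only on the coordinates in $I_l$. For an integer $0\le g<n$, the pattern has gap at most $g$ if every set of $g+1$ coordinates meets $I_l$ for all but at most $g$ indices $l$.
\end{definition}

The \emph{full} pattern, in which every $I_l$ is $\{1,\dots,n\}$, has gap $0$.

\begin{theorem}\label{thm:lower}
For every $n$ and $\gamma>0$ there is a degree $p$ with the following property. Let $F^0:[0,1]^n\to\R^n$ be $C^\infty$ and have a pattern with gap at most $g$. For Lebesgue almost every polynomial map $P$ of degree at most $p$ with that pattern, the following holds for $F:=F^0+P$. If
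\begin{enumerate}
\item[(a)] the pattern is full, or
\item[(b)] each $F_l$ has an everywhere positive definite Hessian in the variables $I_l$,
\end{enumerate}
then for every $K$ and all large $b$,
\[
\cost_b(F,K)\ge N^{2n/3-9g-\gamma}.
\]
\end{theorem}

The network may be chosen with full knowledge of $F$, and anew for each $b$.

The proof has three parts. Every tree network has a vertex that splits the bits into three groups, none of which holds too large a share of certain ranges of levels. For a fixed split and most local Taylor polynomials, curvature then limits a row of that vertex's table to about $N^{n/3}$ typical inputs when $g=0$. Finally, examining many distant points at once makes the exceptional set small enough to handle all splits together.

\subsection{Small Modules Do Not Guarantee a Small Composite}

\begin{theorem}\label{thm:sparse}
For every $\gamma\in(0,1)$ there is a $\Delta$ such that the following holds for every $n$. There is a polynomial map $F:[0,1]^n\to(0,1)^n$, each component of which depends on at most $\Delta$ coordinates, such that
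\[
\cost_b(F,K)\ge N^{(2/3-\gamma)n}
\]
for every $K$ and all large $b$.
\end{theorem}

Each of the $n$ modules of this system is abstracted with $O(N^\Delta)$ rows. Yet the exponent of their parallel composition is nearly that of a system with no structure.

Leaving the modules uncomposed, as in \cite{kas}, does not always avoid the problem, because the sets computed during synthesis must also be stored. Take a $K$-accurate abstraction of the system $(\xi,\zeta)\mapsto(F(\xi),\zeta)$ and the target $|x-y|\le2K+1$, which has a BDD with $O(b)$ nodes. Consider the states whose successors all lie in the target. They include every $(x,\floor{f(x)})$, and they all satisfy $|y-f(x)|\le4K+1$. This predecessor set is therefore a $(4K+1)$-accurate predicate for $F$, and the lower bounds apply to it.

Three limitations should be noted. The lower bounds do not identify whether a given system is exceptional. They do not cover nonuniform grids, other encodings of the cells, or networks with cycles. We also do not know whether the exponent of Theorem~\ref{thm:upper} is optimal when $d>n$.

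\section{Related Work}\label{sec:related}

The closest work is the modular approach of \cite{gka,kaz,ka,kas}. It establishes soundness and exploits structure that is present in the model, but it does not determine the optimal size of the composite. Weber, Rungger, and Reissig \cite{wrr} reduce the number of transitions by tuning the shape of the cells. Delimpaltadakis and Gleizer \cite{dg} bound from below the number of cells needed for a given accuracy. Here the cells are given, and we bound the memory needed for the transitions between them.

Sharing a coarsely rounded slope among many blocks is the idea behind bipartite tables in computer arithmetic \cite{dsm}, which evaluate a scalar function of $b$ bits with about $2^{2b/3}$ entries. Theorem~\ref{thm:upper} carries this idea to sound transition relations in any dimension. Multipartite tables \cite{ddt} can be smaller, but they combine several tables through an adder and need not form small tree networks.

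Decision diagrams for elementary functions were studied in \cite{ns}, and exponential lower bounds for multiplication go back to Bryant \cite{bryant91}. Block Gorman et al.\ \cite{bg} proved that a differentiable scalar function whose graph is recognized by a finite automaton is affine. Theorem~\ref{thm:law} can be read as a quantitative counterpart for generic maps. We know of no earlier result that finds the exponent for smooth maps over all variable orders.

Several tools in the proof are borrowed. Covering by product sets is the standard route to lower bounds for structured representations, and expanding graphs are known to make sparse Boolean formulas hard for them \cite{bcms,acms}. Orienting a tree toward the larger side of each cut is the tangle argument of \cite{rs}. Abelson \cite{abelson} used mixed second derivatives to bound information transfer. Averaging collisions over a random slope follows Kaufman \cite{kaufman}, and genericity under polynomial perturbations follows \cite{hsy}.

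\section{Example}\label{sec:example}

Consider $\xi'=\xi^2/2$ with $b=3r$, so that $f(x)=x^2/(2N)$. Suppose a BDD for a $K$-accurate predicate reads all of $x$ before $y$. Inputs whose images differ by more than $2K$ must reach different nodes, so it has at least a constant times $N$ nodes.

Algorithm~\ref{alg} instead uses blocks of $q=2^r$ cells. Write $x=q^2j+qi+h$ with $0\le h,i,j<q$. Then
\[
f(x)=\Big(\frac{qj^2}{2}+ij+\frac{i^2}{2q}\Big)+\Big(\frac jq+\frac i{q^2}\Big)h+\frac{h^2}{2q^3}.
\]
There are $q^2$ blocks $(j,i)$. The last term is negligible. The rounded slope takes $O(q)$ values, and so does the rounded intercept relative to a nearby output block. The diagram has $O(q^2)=O(N^{2/3})$ nodes.

For the six-state benchmark of \cite{ka}, Theorem~\ref{thm:upper} replaces a traversal of $N^6$ states by $O(N^4)$ operations, without using the structure of the model. The constants grow quickly with the dimension and with $1/\sigma$, and we do not claim a practical gain at the $32$ cells per axis used there.

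\appendices

\section{Proof of Theorem~\ref{thm:upper}}

Let $J:=Df(x^{\ge r})$, and let $L$ be a Lipschitz constant of $DF$ in the induced norm. Since $\mu_s/\mu_{s+1}\in\{1,2\}$, the roundings are nested and $J_s=\floor{J}_{\mu_s}$. Each entry of $2^s(J_s-J)$ thus has size at most $\tau_s$. Also $\sum_{s<r}\tau_s\le3\tau$. For $w\in[0,1]^d$, Taylor's formula at $x^{\ge r}$ gives
\begin{align}
|z_0+J_0w-f(x+w)|&\le\tau+3d\tau+d\tau_0+L4^r/N\nonumber\\
&\le\sigma/2\label{eq:err}
\end{align}
for large $b$, because $5d\tau\le\sigma/4$ and $4^r/N\le N^{-n/(2d+n)}$. Together with \eqref{eq:out}, this proves \eqref{eq:sound} and \eqref{eq:slack}. In particular no module blocks on a reachable input, so the composition operator of \cite{ka} reduces here to conjunction.

Next we check that no accepted pair $(x,y)$ is discarded. Such a pair has $|y-f(x)|\le\sigma+1+\Lambda$. Truncation at level $s$ changes $x$ and $y$ by at most $2^s-1$, so
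\[
|f(x^{\ge s})-y^{\ge s}|\le\sigma+(1+\Lambda)2^s.
\]
For $s\le r$, the vector $z_s$ equals the value of $z_0$ for the input $x^{\ge s}$. By \eqref{eq:err} it is within $\sigma/2$ of $f(x^{\ge s})$. Hence $|e_s|\le(1+\Lambda+2\sigma)2^s$ for all $s$.

It remains to count keys. For $s>r$, each value of $x^{\ge s}$ is kept with $O(1)$ values of $y^{\ge s}$, so $|V_s|=O(2^{d(b-s)})$.

Let $s\le r$. Cover $[0,1]^d$ by $\mu_s^{-d}$ cubes of side $\mu_s$. On each of them $\floor{DF}_{\mu_s}$ takes $O(1)$ values, so $J_s$ takes $O(\mu_s^{-d})$ values. The entries of $2^sJ_s$ are multiples of $\tau_s$, and so are $1$ and all $\tau_t$ with $t\ge s$. Thus $e_s\in\tau_s\Z^n$, and $e_s$ takes $O((2^s/\tau_s)^n)=O(\mu_s^{-n})$ values. Since $\mu_s^{-1}\le2^{(r+s)/2}/\tau$, both parts of the total are geometric sums, and
\[
\sum_s|V_s|=O\big(2^{d(b-r)}+2^{(d+n)r}\big)=O(N^\theta).
\]

Each key accounts for $O(1)$ nodes and operations, since \eqref{eq:out} is a linear feasibility problem of fixed size. No accepting path skips a bit. The network of Example~\ref{ex:bdd} therefore needs only two rows per node in total. \hfill$\square$

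\section{Proof of Theorem~\ref{thm:lower}}

Here $d=n$, so $x$ and $y$ together have $2n$ bits at each level.

\subsection{Every Tree Has a Light Split}

For a set $S$ of bits and an integer $0\le t\le b$, let $S(t)$ be the number of bits of $S$ with level below $t$. Let $S^x(t)$ count only those that belong to $x$. Define
\[
\varphi_S(t):=S(t)-nt.
\]
This function is $n$-Lipschitz, and the complement of $S$ has the function $-\varphi_S$. Call $S$ \emph{heavy} if
\[
\varphi_S(s)-\varphi_S(t)>nb/3
\]
for some $0\le t\le s$ with $s+t\le b$. Otherwise call it \emph{light}. The set of all bits is heavy. The empty set and all singletons are light.

\begin{lemma}\label{lem:light}
The complement of a heavy set is light. If $S$ is light, then for all $0\le t\le s\le b$,
\begin{equation}\label{eq:light}
\varphi_S(s)-\varphi_S(t)-n(s+t-b)_+\le nb/3.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $S$ and its complement are both heavy, with witnesses $(s_1,t_1)$ and $(s_2,t_2)$. The Lipschitz bound gives $s_i-t_i>b/3$. Hence all four numbers $s_i\pm t_i$ lie in $(b/3,b]$. Adding the two defining inequalities gives
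\begin{align*}
2nb/3&<\varphi_S(s_1)-\varphi_S(s_2)+\varphi_S(t_2)-\varphi_S(t_1)\\
&\le n\big(|s_1-s_2|+|t_1-t_2|\big)\\
&=n\max_\pm|(s_1\pm t_1)-(s_2\pm t_2)|<2nb/3,
\end{align*}
which is a contradiction.

Inequality \eqref{eq:light} needs proof only when $s+t>b$. If $t\le b/2$, apply lightness to the pair $(b-t,t)$ and use $\varphi_S(s)-\varphi_S(b-t)\le n(s+t-b)$. If $t>b/2$, then $s-t\le s+t-b$, so the left side is at most $0$.
\end{proof}

A \emph{light split} is a partition of the bits into three light sets $S_1,S_2,S_3$, which may be empty. A \emph{box} for the split is a set of pairs $(x,y)$ of the form $A_1\times A_2\times A_3$, where $A_i$ is a set of assignments to $S_i$.

\begin{lemma}\label{lem:tree}
If every table of a tree network has at most $W$ rows, then the predicate it represents is a union of at most $W$ boxes for one light split.
\end{lemma}

\begin{proof}
Root the tree. Choose a vertex $v$ whose subtree holds a heavy set of bits, while the subtree of each child holds a light set. The heavy set is a disjoint union of light pieces: one for each child, and one singleton for each bit at $v$. Add pieces one at a time until their union first becomes heavy. Let $S_2$ be the last piece, $S_1$ the union of the earlier ones, and $S_3$ the complement of $S_1\cup S_2$. By Lemma~\ref{lem:light} this is a light split.

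A row of the table at $v$ fixes the bits at $v$ and the variables on its edges. The components left after deleting $v$ share no variables. The assignments that are accepted using this row therefore form a product over the pieces and the bits outside the subtree of $v$. Such a product is a box.
\end{proof}

\subsection{Boxes Are Small for Most Polynomials}

Fix a pattern with gap at most $g$. A map $T$ with this pattern is \emph{$\kappa$-curved at $z$} if, for every $l$ and every Euclidean unit vector $e$ supported on $I_l$, there is an $l'$ such that
\[
I_{l'}=I_l\quad\text{and}\quad|e^\top\nabla^2T_{l'}(z)\,e|\ge\kappa.
\]

Fix $z\in(0,1)^n$, $\kappa>0$, $\delta\in(0,\frac12]$, and integers $K\ge1$ and $R\ge2$. Fix a closed ball $\mathcal T$ in the space of polynomial maps of degree at most $R$ with the pattern. Let $\Omega$ be the set of grid inputs $x$ for which $x/N$ lies in the half-open dyadic cube of side $2^{-\lceil\delta b\rceil}$ containing $z$. Then $|\Omega|\ge2^{-n}N^{n-n\delta}$. Membership in $\Omega$ fixes the top bits of $x$, so a box restricted to $x\in\Omega$ is still a box.

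Given a light split, call $T\in\mathcal T$ \emph{bad} if it is $\kappa$-curved at $z$ and some union of fewer than
\begin{equation}\label{eq:W}
W_b:=N^{2n/3-9g-(n+5)\delta}
\end{equation}
boxes is $K$-accurate for $T$ on $\Omega$.

\begin{lemma}\label{lem:local}
For all large $b$ and every light split, the bad maps have Lebesgue measure at most $N^{-\delta}$.
\end{lemma}

\begin{proof}
Write $f(x)=NT(x/N)$. Constants $C$ and $c$ are positive and depend only on the data fixed above. They do not depend on $b$, $x$, $T$, or the split. In Steps 1 to 3, fix $x\in\Omega$.

\emph{Step 1: Counting steps.} An \emph{$S$-step} is a vector $h$ such that $x+h\in\Omega$ and $x+h$ differs from $x$ only in bits of $S$. Its \emph{scale} is the least integer $t\ge0$ such that at most $g$ coordinates satisfy $|h_i|\ge2^t$. The scale is at most $b$.

The exceptional coordinates of a step can be chosen and filled in at most $CN^g$ ways. Every other coordinate of $x+h$ lies in one of three dyadic intervals of length $2^t$. Within such an interval, only the bits of $S$ below level $t$ are free. Hence
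\begin{equation}\label{eq:steps}
\#\{S\text{-steps of scale }t\}\le CN^g\,2^{S^x(t)}.
\end{equation}

Let $h^l$ be the restriction of $h$ to $I_l$. If $h$ has scale $t\ge1$, say that $l$ \emph{sees} $h$ when $|h^l|\ge2^{t-1}$. At least $g+1$ coordinates of $h$ have size at least $2^{t-1}$. By the gap assumption, all but at most $g$ indices $l$ see $h$.

\emph{Step 2: Single moves.} An $S$-step $h$ is an \emph{$S$-move} for $T$ if, for every $l$, there are integers $y_l,y_l'\in[0,N)$ that differ only in bits of $S$ and satisfy
\begin{equation}\label{eq:move}
|y_l-f_l(x)|\le K,\qquad|y_l'-f_l(x+h)|\le K.
\end{equation}
Let $m_l^S(t)$ be the number of bits of $y_l$ below level $t$ that are not in $S$. Then
\begin{equation}\label{eq:phi}
\varphi_S(t)=S^x(t)-\textstyle\sum_l m_l^S(t).
\end{equation}

Parametrize $T$ by its Taylor coefficients at $x/N$. This change of coordinates is triangular, with a determinant that does not depend on $x$. It maps $\mathcal T$ into a bounded coordinate cube that also does not depend on $x$. We estimate measures inside that cube. Let $\beta_l$ and $H_l$ be the gradient and Hessian of $T_l$ at $x/N$ in the variables $I_l$. Then
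\begin{equation}\label{eq:taylor}
f_l(x+h)=f_l(x)+\beta_l\cdot h^l+\frac{(h^l)^\top H_lh^l}{2N}+\cdots,
\end{equation}
where $f_l(x)$ and the omitted terms involve neither $\beta_l$ nor $H_l$.

Suppose $h$ has scale $t\ge1$ and $l$ sees $h$. Fix all coefficients except $\beta_l$. As $\beta_l$ varies, the points within $K$ of $f_l(x+h)$ stay in an interval of length $C\|h^l\|$. This interval meets at most $C\|h^l\|2^{-t}$ dyadic intervals of length $2^t$. There are at most $2K+1$ choices of $y_l$. For each choice, a dyadic interval contains at most $2^{t-m_l^S(t)}$ candidates for $y_l'$. Therefore \eqref{eq:move} confines
\begin{equation}\label{eq:slope}
\beta_l\cdot\frac{h^l}{\|h^l\|}\quad\text{to a set of measure at most }C2^{-m_l^S(t)}.
\end{equation}

Different components of $T$ have separate coefficients, so these bounds multiply. At most $g$ indices do not see $h$, and omitting one of them loses at most a factor $N$. Let $X_S(t)$ be the number of $S$-moves of scale $t$. By \eqref{eq:steps} and \eqref{eq:phi},
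\begin{equation}\label{eq:X}
\int_{\mathcal T}X_S(t)\,dT\le CN^{2g}\,2^{\varphi_S(t)}.
\end{equation}
For $t=0$ this follows directly from \eqref{eq:steps}.

\emph{Step 3: Pairs of moves.} Let $S$ and $S'$ be disjoint. If $h$ is an $S$-step and $k$ is an $S'$-step, then $x+h+k\in\Omega$. Put
\[
G(h,k):=f(x+h+k)-f(x+h)-f(x+k)+f(x).
\]
Let $Z_{S,S'}(s,t)$ be the number of pairs consisting of an $S$-move $h$ of scale $s$ and an $S'$-move $k$ of scale $t$ with $|G(h,k)|\le4K$. Choose an integer $c_0\ge0$ with $\kappa2^{c_0}>32K$. Let $\mathcal T_\kappa$ consist of the maps in $\mathcal T$ that are $\kappa$-curved at $z$. We claim that, for $s+t>b+c_0$,
\begin{multline}\label{eq:Z}
\int_{\mathcal T_\kappa}Z_{S,S'}(s,t)\,dT\\
\le CN^{8g}\,2^{\varphi_S(s)+\varphi_{S'}(t)-n(s+t-b)}.
\end{multline}

In this range $s,t\ge1$. Let $l$ see both $h$ and $k$, and let $T\in\mathcal T_\kappa$. Take the index $l'$ provided by curvature for $e=h^l/\|h^l\|$. We have
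\[
G_{l'}(h,k)=\frac1N\int_0^1\!\!\int_0^1h^\top\nabla^2T_{l'}\Big(\frac{x+ah+a'k}N\Big)k\,da\,da'.
\]
The Hessian in the integral is within $CN^{-\delta}$ of its value at $z$. Suppose the lines spanned by $h^l$ and $k^l$ make an angle below a sufficiently small constant $c$. Then, for large $b$,
\[
|G_{l'}(h,k)|\ge\frac{\kappa\|h^l\|\|k^l\|}{2N}\ge\frac{\kappa\,2^{s+t-b}}8>4K.
\]
So we may discard every pair $(h,k)$ for which such an angle is below $c$. This is a condition on the pair alone.

Take a remaining pair and an index $l$ that sees both steps. Apply \eqref{eq:slope} to $h$ and to $k$. The two linear functionals of $\beta_l$ make an angle of at least $c$. For any values of the other coefficients, $\beta_l$ is therefore confined to a set of measure at most
\[
C2^{-m_l^S(s)-m_l^{S'}(t)}.
\]

By \eqref{eq:taylor}, $G_l(h,k)$ equals $(h^l)^\top H_lk^l/N$ plus terms that involve neither $\beta_l$ nor $H_l$. On symmetric matrices with the Frobenius norm, the functional $H\mapsto(h^l)^\top Hk^l$ has norm at least $\|h^l\|\|k^l\|/\sqrt2$. So $|G_l(h,k)|\le4K$ confines $H_l$ to a set of measure at most $C2^{b-s-t}$, and this set does not depend on $\beta_l$. Integrating first over $\beta_l$ and then over $H_l$ gives the factor
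\[
C2^{-m_l^S(s)-m_l^{S'}(t)-(s+t-b)}
\]
for component $l$.

At most $2g$ indices fail to see both steps, and omitting one of them loses at most a factor $N^3$. Summing over $h$ and $k$ with \eqref{eq:steps} and \eqref{eq:phi} proves \eqref{eq:Z}.

\emph{Step 4: Typical inputs.} Write $\varphi_i:=\varphi_{S_i}$. The three sets of the split give $O(b^2)$ counts of the forms \eqref{eq:X} and \eqref{eq:Z}. Call $x$ \emph{typical} for $T$ if each count is at most $N^{2\delta}$ times the right side of its estimate.

By Markov's inequality, a given $x$ is atypical for a subset of $\mathcal T_\kappa$ of measure at most $Cb^2N^{-2\delta}$. Average over $x$ and apply Markov's inequality again. For large $b$, at least half of the inputs in $\Omega$ are typical, unless $T$ lies in a subset of $\mathcal T_\kappa$ of measure at most $N^{-\delta}$.

At a typical $x$, for all $i\ne j$ and all $s,t$,
\begin{equation}\label{eq:typ}
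Z_{S_i,S_j}(s,t)\le CN^{8g+4\delta}\,2^{\varphi_i(s)+\varphi_j(t)-n(s+t-b)_+}.
\end{equation}
For $s+t>b+c_0$ this follows from the definition. For $s+t\le b+c_0$, use $Z_{S_i,S_j}(s,t)\le X_{S_i}(s)X_{S_j}(t)$ and absorb $2^{nc_0}$ into $C$.

\emph{Step 5: The size of a box.} Consider a box whose points $(x',y')$ all satisfy $x'\in\Omega$ and $|y'-f(x')|\le K$. Suppose it contains a point $(x,y)$ with $x$ typical.

For any point $(x',y')$ of the box, write $x'=x+h_1+h_2+h_3$, where $h_i$ is an $S_i$-step. Replacing the $S_i$-bits of $(x,y)$ by those of $(x',y')$ gives a point of the box. Thus $h_i$ is an $S_i$-move. Replacing the bits of two sets $S_i$ and $S_j$ also gives a point of the box, and the two changes of $y$ add. Thus $|G(h_i,h_j)|\le4K$.

Fix the three scales, and relabel the sets so that $t_1\le t_2\le t_3$. Count $h_1$ by \eqref{eq:steps} and the pair $(h_2,h_3)$ by \eqref{eq:typ}. Since the sets partition the bits,
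\[
S_1^x(t_1)\le S_1(t_2)=-\varphi_2(t_2)-\varphi_3(t_2).
\]
The number of triples with these scales is therefore at most
\[
CN^{9g+4\delta}\,2^{\varphi_3(t_3)-\varphi_3(t_2)-n(t_2+t_3-b)_+}.
\]
By \eqref{eq:light} the last factor is at most $N^{n/3}$. Summing over scales, the box contains at most $Cb^3N^{n/3+9g+4\delta}$ distinct inputs.

A union of boxes that is $K$-accurate on $\Omega$ must cover every typical input. If at least half of the inputs are typical, the number of boxes is at least
\[
\frac{|\Omega|/2}{Cb^3N^{n/3+9g+4\delta}}\ge W_b
\]
for large $b$. Such a $T$ is not bad.
\end{proof}

\subsection{All Splits at Once}

Set
\begin{gather*}
\delta:=\min\Big(\frac12,\frac\gamma{n+5}\Big),\qquad R:=\lceil1/\delta\rceil,\\
\nu:=\lceil(4n+1)/\delta\rceil,\qquad p:=\nu(R+1).
\end{gather*}
For $j=1,\dots,\nu$, let $z^j$ be the point whose coordinates all equal $j/(\nu+1)$. Let $\Omega_j$ be the corresponding set $\Omega$. Let $T^j$ be the Taylor polynomial of degree $R$ of $F=F^0+P$ at $z^j$.

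The affine map $P\mapsto(T^1,\dots,T^\nu)$ is onto the $\nu$-tuples of polynomial maps of degree at most $R$ with the pattern. To see this, fix $l$, $j$, and some $i\in I_l$. The polynomial
\[
\prod_{j'\ne j}\big(\xi_i-z_i^{j'}\big)^{R+1}
\]
is nonzero at $z^j$, and its derivatives up to order $R$ vanish at the other points. Multiplying it by a polynomial of degree at most $R$ in the variables $I_l$ produces any prescribed Taylor polynomial at $z^j$. The product has degree at most $p$.

Restrict $P$ to a ball, and fix an integer $K\ge1$ and a rational $\kappa>0$. All $T^j$ then lie in one ball $\mathcal T$. A surjective affine map carries Lebesgue measure on a ball to a measure with bounded density. Apply Lemma~\ref{lem:local} at each $z^j$, with $K+1$ in place of $K$. For a fixed light split, the set of $P$ for which all $\nu$ maps $T^j$ are bad has measure at most
\[
CN^{-\delta\nu}\le CN^{-4n-1}.
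\]
There are at most $3^{2nb}\le N^{4n}$ splits, and $\sum_b2^{-b}<\infty$. By the Borel--Cantelli lemma, almost every $P$ in the ball has the following property.
\begin{itemize}
\item[$(*)$] For all large $b$ and every light split, some $T^j$ is not bad.
\end{itemize}
Countably many balls and values of $K$ and $\kappa$ suffice, so one null set serves for all of them.

We next check that $F$ is $\kappa$-curved at all $z^j$ for some rational $\kappa>0$. In case (b) this is immediate. In case (a), consider the pairs consisting of a unit vector $e$ and a tuple of symmetric matrices $(H_1,\dots,H_n)$ with $e^\top H_le=0$ for every $l$. The vector has $n-1$ degrees of freedom and imposes $n$ independent linear conditions on the tuple. These pairs thus form a manifold of smaller dimension than the space of tuples, and its projection to that space is null. Hence, for almost every $P$, the quadratic forms $\nabla^2F_l(z^j)$ have no common zero on the unit sphere, for any $j$. Compactness of the sphere provides $\kappa$. The maps $T^j$ have the same Hessians at $z^j$, so they are $\kappa$-curved there as well.

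Finally, suppose $b$ is large and $\cost_b(F,K)<W_b$. By Lemma~\ref{lem:tree}, some $K$-accurate predicate for $F$ is a union of fewer than $W_b$ boxes for one light split. For $x\in\Omega_j$, Taylor's theorem gives
\[
N\,|F(x/N)-T^j(x/N)|\le CN^{1-\delta(R+1)}\le1.
\]
The predicate is therefore $(K+1)$-accurate for $T^j$ on $\Omega_j$. So every $T^j$ is bad, which contradicts $(*)$. We conclude from \eqref{eq:W} that
\[
\cost_b(F,K)\ge W_b\ge N^{2n/3-9g-\gamma}.
\]
The cost is nonincreasing in $K$, so the bound extends to all real $K$. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:law} and~\ref{thm:sparse}}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The random series is entire, so $F$ is $C^\infty$. For the upper bound, read the bits of $u$ first and attach one diagram from Theorem~\ref{thm:upper} for each control value.

For the lower bound, fix $u\in U$ and $\gamma>0$, and take $p$ from Theorem~\ref{thm:lower}. The event $\cost_b(F(\cdot,u),K)\le W$ is a finite union of closed conditions on the values of $F$, so all events below are measurable. Condition on the coefficients of degree greater than $p$ and absorb those terms into $F^0$. The remaining coefficients have a density. Theorem~\ref{thm:lower}(a) and Fubini's theorem show that, almost surely,
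\[
\cost_b(F(\cdot,u),K)\ge N^{2n/3-\gamma}
\]
for every $K$ and all large $b$. Let $\gamma$ tend to $0$ along a sequence. An abstraction with slack $\sigma$ is $(\sigma+1+\Lambda)$-accurate, so the bound holds for tree networks. Example~\ref{ex:bdd} transfers it to BDDs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Put $\rho:=\gamma/18$ and choose an integer $\Delta>2\ln(e/\rho)/\rho$. Let $q:=\floor{\rho n}+1$, so that $\rho n<q\le n$. Form each $I_l$ from $\Delta$ independent uniform draws from $\{1,\dots,n\}$. The probability that some $q$ coordinates are all missed by some $q$ of the sets $I_l$ is at most
\[
\binom nq^2\Big(1-\frac qn\Big)^{\Delta q}\le\Big(\frac{e^2}{\rho^2}\,e^{-\rho\Delta}\Big)^q<1.
\]
So there is a pattern with $|I_l|\le\Delta$ and gap at most $g:=q-1\le\rho n$. Define
\[
F_l^0(\xi):=\frac14+\frac1{4|I_l|}\sum_{i\in I_l}\xi_i^2 .
\]
Apply Theorem~\ref{thm:lower} with $\gamma/2$ in place of $\gamma$. For all sufficiently small $P$, the map $F^0+P$ takes values in $(0,1)^n$ and satisfies (b). Choose such a $P$ outside the exceptional null set. The resulting exponent is at least
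\[
2n/3-9\rho n-\gamma/2\ge(2/3-\gamma)n.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{pessoa} M.~Mazo, A.~Davitian, and P.~Tabuada, ``PESSOA: A tool for embedded controller synthesis,'' in \emph{Proc. CAV}, 2010.

\bibitem{scots} M.~Rungger and M.~Zamani, ``SCOTS: A tool for the synthesis of symbolic controllers,'' in \emph{Proc. HSCC}, 2016.

\bibitem{bryant86} R.~E. Bryant, ``Graph-based algorithms for Boolean function manipulation,'' \emph{IEEE Trans. Comput.}, vol.~35, 1986.

\bibitem{ka} E.~S. Kim and M.~Arcak, ``Abstractions for symbolic controller synthesis are composable,'' arXiv:1807.09973, 2018.

\bibitem{frr} G.~Reissig, A.~Weber, and M.~Rungger, ``Feedback refinement relations for the synthesis of symbolic controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{kas} E.~S. Kim, M.~Arcak, and S.~A. Seshia, ``Flexible computational pipelines for robust abstraction-based control synthesis,'' in \emph{Proc. CAV}, 2019.

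\bibitem{gka} F.~Gruber, E.~S. Kim, and M.~Arcak, ``Sparsity-aware finite abstraction,'' in \emph{Proc. IEEE CDC}, 2017.

\bibitem{kaz} E.~S. Kim, M.~Arcak, and M.~Zamani, ``Constructing control system abstractions from modular components,'' in \emph{Proc. HSCC}, 2018.

\bibitem{wrr} A.~Weber, M.~Rungger, and G.~Reissig, ``Optimized state space grids for abstractions,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{dg} G.~Delimpaltadakis and G.~Gleizer, ``An information theory of finite abstractions and their fundamental scalability limits,'' arXiv:2512.03977, 2025.

\bibitem{dsm} D.~Das~Sarma and D.~W. Matula, ``Faithful bipartite ROM reciprocal tables,'' in \emph{Proc. IEEE Symp. Computer Arithmetic}, 1995.

\bibitem{ddt} F.~de~Dinechin and A.~Tisserand, ``Multipartite table methods,'' \emph{IEEE Trans. Comput.}, vol.~54, 2005.

\bibitem{ns} S.~Nagayama and T.~Sasao, ``Complexities of graph-based representations for elementary functions,'' \emph{IEEE Trans. Comput.}, vol.~58, 2009.

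\bibitem{bryant91} R.~E. Bryant, ``On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication,'' \emph{IEEE Trans. Comput.}, vol.~40, 1991.

\bibitem{bg} A.~Block~Gorman, P.~Hieronymi, E.~Kaplan, R.~Meng, E.~Walsberg, Z.~Wang, Z.~Xiong, and H.~Yang, ``Continuous regular functions,'' \emph{Log. Methods Comput. Sci.}, vol.~16, 2020.

\bibitem{bcms} S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky, ``Knowledge compilation meets communication complexity,'' in \emph{Proc. IJCAI}, 2016.

\bibitem{acms} A.~Amarilli, F.~Capelli, M.~Monet, and P.~Senellart, ``Connecting knowledge compilation classes and width parameters,'' \emph{Theory Comput. Syst.}, vol.~64, 2020.

\bibitem{rs} N.~Robertson and P.~D. Seymour, ``Graph minors. X. Obstructions to tree-decomposition,'' \emph{J. Combin. Theory Ser. B}, vol.~52, 1991.

\bibitem{abelson} H.~Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{J. ACM}, vol.~27, 1980.

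\bibitem{kaufman} R.~Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol.~15, 1968.

\bibitem{hsy} B.~R. Hunt, T.~Sauer, and J.~A. Yorke, ``Prevalence: A translation-invariant `almost every' on infinite-dimensional spaces,'' \emph{Bull. Amer. Math. Soc.}, vol.~27, 1992.

\end{thebibliography}

\end{document}
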